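# Exact Blind Block Term Decomposition: The Factors of a Cubical Tensor from One Eigenproblem and Linearly Many Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

The blind block term decomposition (BBTD) writes a tensor of order $N\ge3$ as a sum of as many block terms as possible, with unknown block sizes that add up to the multilinear rank. Cai and Li showed that it is unique and can be read from a generic solution of a linear system. For an $I\times\cdots\times I$ tensor, that system has $NI^2$ unknowns. We show that it can be avoided for every tensor. 1) Two suitably chosen slices of a symmetric embedding give an eigenproblem of order at most $3I$ that separates all the terms. 2) A randomized algorithm then finds the number of terms, their sizes and the factor matrices. It factors one characteristic polynomial and otherwise uses $O(NI^N)$ arithmetic operations. For fixed $N$ this count is linear in the input size, and optimal. Each entry of the core costs one further inner product. The cores need not be generic or have invertible slices. The results concern noiseless data and exact arithmetic.

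## 1 Introduction

A block term decomposition (BTD) expresses a tensor as a sum of Tucker terms (De Lathauwer 2008). Multidimensional independent component analysis supplies a standard example (Cardoso 1998). Suppose that $x=Ms$, where $M$ has full column rank and $s$ consists of independent groups of variables. The fourth order cumulant of $x$ is then the image under $M$ of a block diagonal tensor. The number and sizes of the groups are seldom known, so they must be found together with $M$.

Cai and Li (2021) formulated this as the BBTD problem. Under their low rank assumption, their Theorems 1–3 say that the solution is unique and is given by the invariant subspaces of a generic element of

$$\mathscr N(\mathcal T)=\{(Z^{(1)},\dots,Z^{(N)}):\ \mathcal T\times_1Z^{(1)}=\mathcal T\times_n(Z^{(n)})^T,\ n\ge2\}.$$

The unknowns here are matrices, which makes the characterization expensive. For an $I\times I\times I$ tensor, Gaussian elimination takes $O(I^7)$ operations, or $O(I^6)$ once the system has been compressed to a square one. Cai and Li use a Lanczos method. Their estimate, which is $O(NI^{N+1})$ for dense tensors, assumes convergence in a bounded number of steps.

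**Related Work.** The space $\mathscr N(\mathcal T)$ is known in algebra as the centre or centroid. Its connection with direct sums, and the resulting uniqueness, go back to Harrison (1975) for symmetric forms. Wilson (2012), Huang et al. (2022), and Canino, Flavi, and Jelisiejew (2025) use it to find or detect direct sums. Related systems with matrix unknowns underlie the methods of Cai and Li (2020) and Domanov et al. (2024) for block diagonalization in two modes. Liu, Maglione and Wilson have announced faster solvers for such systems on generic inputs.

A second family of methods starts from the eigenvectors of a pencil of two slices. It covers rank one terms (Leurgans, Ross, and Abel 1993) and block terms whose pencils are regular (De Lathauwer 2008; Nion 2011). Koiran and Saha (2024) obtain linear time, together with a noise analysis, for symmetric third order tensors with linearly independent rank one components. Murota et al. (2010) split matrix $*$-algebras by computing eigenspaces and then joining them into connected components. We borrow this overall plan. The difficulty is that, for general cores, a generic pencil may have no eigenvalues at all, and a slice may span only a small part of the space.

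**Our Contribution.** We prove a counterpart of the Cai–Li characterization in which every linear system has $O(I)$ unknowns, where $I$ is the largest dimension. It holds under their low rank assumption alone. For exact $I\times\cdots\times I$ input it gives the block sizes and factor matrices, with high probability, from one polynomial factorization and $O(NI^N)$ operations (Theorem 1). Two steps are new.

* The second slice is drawn from those that vanish on the kernel of the first. The resulting pencil is regular modulo that kernel and separates every pair of terms (Theorem 2).
* The directions missed by this pencil are recovered in rounds. The cost of a round is proportional to the progress made in the preceding one, so the total is $O(I^3)$ (Theorem 3).

We know of no earlier worst case bound near $I^3$ for general third order tensors. The gain is largest for small orders, since an $I^6$ solve no longer exceeds the input size when $N\ge6$.

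**Organization.** Section 2 states the main theorem and three standard tools. Section 3 proves the two new steps, and Section 4 assembles the algorithm. Section 5 treats uniqueness, symmetric tensors and optimality. Section 6 concludes.

**Notation.** We work over a field $\mathbb F$; Cai and Li take $\mathbb F=\mathbb R$. For $\mathcal T\in\mathbb F^{I_1\times\cdots\times I_N}$, put $|\mathcal T|=\prod_nI_n$ and $I=\max_nI_n$. The mode-$n$ unfolding is $T_{(n)}$, and its columns are the mode-$n$ fibers. Elements of a dual space $V^*$ are called covectors, and $\perp$ denotes the annihilator. Constants in $O(\cdot)$ are absolute.

## 2 Preliminary

**BTD.** Consider a decomposition

$$\mathcal T=\sum_{r=1}^R\mathcal S_r\times_1A_r^{(1)}\cdots\times_NA_r^{(N)},\tag{1}$$

where $A_r^{(n)}$ has $M_r^{(n)}\ge1$ columns. The factor matrices are $A^{(n)}=[A_1^{(n)},\dots,A_R^{(n)}]$. Write $U_r^{(n)}$ for the column space of $A_r^{(n)}$.

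We call (1) *admissible* if $\sum_rM_r^{(n)}\le\operatorname{rank}T_{(n)}$ for all $n$. This is the low rank assumption of Cai and Li. It forces the columns of $A^{(n)}$ to be a basis of the column space of $T_{(n)}$. The subspaces $U_r^{(n)}$ therefore determine the terms. One admissible BTD *refines* another if, for each term of the first, its $N$ subspaces lie in those of a single term of the second.

**BBTD.** Given $\mathcal T\ne0$, find an admissible BTD with the largest $R$.

**Model of Computation.** Field operations and zero tests have unit cost. Random scalars are drawn independently and uniformly from a finite set $\Omega\subset\mathbb F$ with $|\Omega|\ge3I$. A random vector in a subspace has fresh random coordinates in the basis at hand. By the Schwartz–Zippel lemma, a nonzero polynomial of degree $k$ vanishes at a random point with probability at most $k/|\Omega|$. Polynomial factorization is counted separately. Over $\mathbb R$ or $\mathbb C$ it amounts to finding eigenvalues.

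**Theorem 1.** *Let $N\ge3$ and $0\ne\mathcal T\in\mathbb F^{I_1\times\cdots\times I_N}$. Algorithm 1 factors at most one polynomial, of degree at most $3I$. Apart from this it uses*

$$O(I^3)\ \text{ operations if }N=3,\qquad O(N|\mathcal T|+NI^4)\ \text{ operations if }N\ge4.$$

*For each fixed admissible BTD of $\mathcal T$, with probability at least $1-8N^2I^3/|\Omega|$ it returns the block sizes and factor matrices of an admissible BTD that refines it. In particular, with this probability it returns those of a solution to the BBTD problem. Each core entry is then one inner product of length at most $I$.*

The proof uses three known facts. The first comes from Flanders (1962).

**Lemma 1.** *Let $x\mapsto M_x$ be a linear family of linear maps, each of rank at most $k$ over the algebraic closure of $\mathbb F$. For random $x$, except with probability $k/|\Omega|$,*

$$M_u(\ker M_x)\subset\operatorname{im}M_x\quad\text{for all }u.$$

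*Proof.* Let $\rho\le k$ be the largest rank over the algebraic closure. Some minor of order $\rho$ is a nonzero polynomial in $x$, so $M_x$ has rank $\rho$ with the stated probability. Choose bases in which $M_x=\operatorname{diag}(\mathrm{Id}_\rho,0)$. Border the leading $\rho\times\rho$ block of $M_x+tM_u$ by row $i>\rho$ and column $j>\rho$. The determinant vanishes identically, and its coefficient of $t$ is $(M_u)_{ij}$. ∎

The second is an elementary form of randomized row selection. See Cheung, Kwok, and Lau (2013) and Storjohann and Yang (2014) for stronger results.

**Lemma 2.** *Let $G_1,\dots,G_m$ be matrices with $d$ columns. Suppose that a product $G_jy$, or one row of $G_j$, costs at most $q$ operations. Then $O((m+d)q+d^3)$ operations suffice to select rows forming a basis of the total row space and to find the common kernel. The failure probability is at most $d/|\Omega|$.*

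*Proof.* Keep the reduced echelon form of the selected rows and a random vector $y$ in their kernel. Start at $j=1$. If $G_jy=0$, advance $j$. Otherwise select a row of $G_j$ that does not annihilate $y$, update the echelon form, redraw $y$, and test $G_j$ again.

There are at most $m+d$ tests and at most $d$ updates, each update costing $O(d^2)$. After a draw of $y$, the first remaining matrix with a row outside the current span is missed with probability at most $1/|\Omega|$. Such a matrix exists for at most $d$ draws. ∎

In particular, fibers forming a basis of the column space of $T_{(n)}$ can be selected in $O(|\mathcal T|+I^3)$ operations, with failure probability at most $I/|\Omega|$. We call this a *scan* of mode $n$.

The *primary components* of a $d\times d$ matrix $M$ are the spaces $\ker p(M)^d$, where $p$ runs over the irreducible factors of its characteristic polynomial.

**Lemma 3.** *Bases of all primary components can be found with $O(d^3)$ operations and one factorization of the characteristic polynomial.*

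*Proof.* Storjohann (2001) computes the Frobenius form and a transformation matrix in $O(d^\omega\log d\log\log d)$ operations, where $\omega>2$ is a feasible exponent of matrix multiplication. With Strassen's exponent this is $O(d^3)$. A companion block represents multiplication by $t$ on $\mathbb F[t]/(f)$. If $p^e$ exactly divides $f$, its $p$-primary component has basis $t^if/p^e$, $0\le i<e\deg p$. These bases can be formed and transformed back in $O(d^3)$ operations. ∎

## 3 Separating the Terms

Let $V=\mathbb F^d$, and let $F$ be a symmetric trilinear form on $V$, stored as a $d\times d\times d$ array. Its slice $F_x:V\to V^*$ is the map $u\mapsto F(x,u,\cdot)$. Its *support* $\operatorname{supp}F\subset V^*$ is the span of all $F(u,v,\cdot)$. Throughout this section we assume $|\Omega|\ge d$ and fix a decomposition

$$V^*=U_1\oplus\cdots\oplus U_R,\qquad F\in\sum_rU_r\otimes U_r\otimes U_r.\tag{2}$$

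The algorithms do not know (2). Let $V=\bigoplus_rV_r$ be the dual decomposition, with projectors $P_r$. Then

$$F_{P_rx}=F_xP_r,\qquad F_xV_r\subset U_r,\qquad F(V_r,V_s,V)=0\quad(r\ne s).\tag{3}$$

**Definition 1.** A covector is *pure, of colour $r$,* if it lies in $U_r$. A subspace of $V^*$ or of $V$ is *graded* if it is the sum of its intersections with the $U_r$ or the $V_r$, respectively.

Annihilators of graded subspaces are graded. By (3), so are their images under any slice. Our aim is to find a basis of $\operatorname{supp}F$ made of pure covectors. Their colours will be determined only in Section 4.

### 3.1 One Eigenproblem

For $x\in V$ define

$$\mathscr Y(x)=\{y\in V:\ \ker F_x\subset\ker F_y\}.$$

Put $K=\ker F_x$, so that $\operatorname{im}F_x=K^\perp$ by symmetry. For $y\in\mathscr Y(x)$, both $F_x$ and $F_y$ induce maps $V/K\to K^\perp$, and the first is invertible. Thus $M(y)=F_yF_x^{-1}$ is an operator on $K^\perp$ that depends linearly on $y$.

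**Theorem 2.** *Draw $x\in V$ and then $y\in\mathscr Y(x)$ at random. Except with probability $3d^2/|\Omega|$, the following hold.*

*(a) $F(K,K,V)=0$.*

*(b) Every primary component of $M(y)$ lies in a single $U_r$.*

*(c) A pure basis of $K^\perp$ is obtained with $O(d^3)$ operations and one polynomial factorization.*

*Proof.* Lemma 1 gives $F_uK\subset K^\perp$ for all $u$, which is (a).

By (3), $K^\perp$ is the direct sum of the spaces $F_xV_r\subset U_r$, and $M(y)$ preserves each of them. Denote its restrictions by $M_r(y)$. The kernel $K$ is graded, so $F_{P_rx}K=F_xP_rK=0$. Hence $P_rx\in\mathscr Y(x)$. Moreover,

$$M_r(P_rx)=\mathrm{Id},\qquad M_s(P_rx)=0\quad(s\ne r).$$

For $r\ne s$ with $F_xV_r$ and $F_xV_s$ nonzero, the polynomial

$$y\longmapsto\det\big(M_r(y)\otimes\mathrm{Id}-\mathrm{Id}\otimes M_s(y)\big)$$

on $\mathscr Y(x)$ therefore takes the value $1$ at $P_rx$. The degrees of these polynomials, over $r<s$, add up to at most $d^2/2$. When none vanishes, the characteristic polynomials of the $M_r(y)$ are pairwise coprime. This gives (b).

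Let the columns of $Q$ be a basis of $K$. Then $\mathscr Y(x)$ is the common kernel of $G_j=Q^TF_{e_j}$, $j=1,\dots,d$. We do not form these matrices. A product $G_jy$, or one row of $G_j$, costs $O(d^2)$, so Lemma 2 finds $\mathscr Y(x)$ in $O(d^3)$ operations. Forming $F_x$, $F_y$, $Q$ and $M(y)$ also costs $O(d^3)$. Lemma 3 now gives (c).

The total failure probability is at most $(2d+d^2/2)/|\Omega|$. ∎

**Remark 1.** The space $\mathscr Y(x)$ takes over the role of $\mathscr N(\mathcal T)$. It may contain vectors unrelated to any BTD. These only cut the terms into smaller pure pieces, which will be joined later.

### 3.2 Completing the Basis

The space $K^\perp$ can be much smaller than $\operatorname{supp}F$. Repeating Theorem 2 would cost $O(d^3)$ for every new slice. The next theorem finds all missing directions within that budget.

**Theorem 3.** *Let $\Psi$ be a list of independent pure covectors whose annihilator $Z$ satisfies $F(Z,Z,V)=0$. Then $O(d^3)$ operations extend $\Psi$ to a pure basis of $\operatorname{span}\Psi+\operatorname{supp}F$, except with probability $d^2/|\Omega|$.*

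*Proof.* We enlarge $\Psi$ in rounds, always writing $Z=\Psi^\perp$. We also maintain a graded subspace $L$ with

$$F(Z,V,\cdot)\subset L\subset\operatorname{span}\Psi.\tag{4}$$

Initially $L=\operatorname{span}\Psi$, and (4) is the hypothesis. If $L=0$, then $Z$ annihilates $\operatorname{supp}F$, and we stop. Otherwise let $\delta=\dim L$. By (4) and symmetry,

$$\text{for }z\in Z,\quad F(z,u,w)\text{ depends only on }u\text{ and }w\text{ modulo }L^\perp.\tag{5}$$

Note also that $Z\subset L^\perp$. A round consists of four steps.

*Step 1: two dual families.* Compute the reduced echelon basis $\ell_1,\dots,\ell_\delta$ of $L$ in the coordinates given by $\Psi$. The spaces $L\cap U_r$ occupy disjoint sets of these coordinates. By uniqueness of the reduced echelon form, each $\ell_i$ is pure. Let $c(i)$ be its unknown colour.

Choose $a_i\in V$ on which the member of $\Psi$ at the pivot position of $\ell_i$ equals $1$ and all other members vanish. Then $\ell_j(a_i)$ is $1$ if $i=j$ and $0$ otherwise. Every member of $\Psi$ takes the same value on $a_i$ and on $P_{c(i)}a_i$. Hence

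$$a_i=\hat a_i+z_i,\qquad\hat a_i\in V_{c(i)},\quad z_i\in Z.\tag{6}$$

Next choose $\delta$ standard coordinates on which the $\ell_j$ are independent. Find vectors $b_1,\dots,b_\delta$, supported on these coordinates, with $\ell_j(b_i)=\ell_j(a_i)$ for all $j$. The vectors $a_i$, $\hat a_i$ and $b_i$ are congruent modulo $L^\perp$.

*Step 2: labels.* Join distinct $i,j\in\{1,\dots,\delta\}$ if $F(\cdot,b_i,b_j)$ does not vanish on $Z$. Evaluation at one random $z\in Z$ finds this graph, except with probability $\binom\delta2/|\Omega|$. Choose $t_1,\dots,t_\delta\in\Omega$ so that $t_i=t_j$ exactly when $i$ and $j$ lie in the same connected component.

By (5), $F(z,b_i,b_j)=F(z,\hat a_i,\hat a_j)$ for $z\in Z$. By (3), adjacent vertices thus have the same colour, and so

$$c(i)\ne c(j)\ \Longrightarrow\ t_i\ne t_j.\tag{7}$$

*Step 3: new covectors.* Draw $\beta_1,\dots,\beta_\delta$ at random and put

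$$v=\sum_l\beta_lb_l,\qquad v'=\sum_lt_l\beta_lb_l.$$

Compute $H_{ij}=F(a_i,v,a_j)$ and $H'_{ij}=F(a_i,v',a_j)$, and define

$$\varphi_i=F(a_i,v,\cdot)-\sum_{j:\,t_j\ne t_i}\frac{H'_{ij}-t_iH_{ij}}{t_j-t_i}\,\ell_j.\tag{8}$$

We claim that $\varphi_i\in U_{c(i)}$. Put $g_{ij}=F(z_i,v,b_j)$. By (4) and (6),

$$F(a_i,v,\cdot)=F(\hat a_i,v,\cdot)+\sum_jg_{ij}\ell_j,\tag{9}$$

and the first term on the right lies in $U_{c(i)}$. Since $F(z_i,b_l,b_j)=0$ unless $t_l=t_j$, we also have $F(z_i,v',b_j)=t_jg_{ij}$.

Suppose $c(i)\ne c(j)$. Expand $H_{ij}$ and $H'_{ij}$ using (6). The terms containing both $\hat a_i$ and $\hat a_j$ vanish by (3). Those containing both $z_i$ and $z_j$ vanish by (5). Applying (5) to the mixed terms gives

$$H_{ij}=g_{ij}+g_{ji},\qquad H'_{ij}=t_jg_{ij}+t_ig_{ji}.$$

By (7), this $j$ occurs in the sum in (8), and its coefficient there is $g_{ij}$. Thus (8) removes from (9) every term of the wrong colour. All other terms in the two sums are multiples of covectors $\ell_j$ of colour $c(i)$. This proves the claim.

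*Step 4: update.* Add to $\Psi$, one at a time, those $\varphi_i$ that enlarge its span. They lie in $\operatorname{span}\Psi+\operatorname{supp}F$. For $z\in Z$, (4) and (8) give

$$F_vz=\sum_i\varphi_i(z)\,\ell_i.\tag{10}$$

The new annihilator is therefore $Z'=Z\cap\ker F_v$. Set $L'=F_vZ$, which is a graded subspace of $L$.

By (5), every map $F_u|_Z$ is attained with $u\in\operatorname{span}(b_1,\dots,b_\delta)$, and $v$ is a random vector in that span. These maps take values in $L$. Lemma 1 gives $F(Z',V,\cdot)\subset L'$, except with probability $\delta/|\Omega|$. This restores (4).

*Total progress.* We have

$$\dim L'=\dim Z-\dim Z'.$$

So the value of $\delta$ in the next round equals the number of covectors added in this one. In the first round it is the initial length of $\Psi$. Consequently,

$$\sum_{\text{rounds}}\delta\le d.\tag{11}$$

The process terminates, and it fails with probability at most $\sum\delta^2/|\Omega|\le d^2/|\Omega|$.

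*Cost.* By (11), it suffices to carry out a round in $O(d^2\delta)$ operations. Store an invertible $d\times d$ matrix whose rows include $\Psi$, together with its inverse. Setting this up costs $O(d^3)$. The $a_i$ and a basis of $Z$ are columns of the inverse. Finding the coordinates of a covector costs $O(d^2)$, and so does inserting it by a rank one update.

Step 1 needs $\delta$ coordinate computations and eliminations on $\delta\times d$ matrices. Step 2 costs $O(d^2+d\delta^2)$, because the $b_i$ share $\delta$ coordinates. For the same reason, $F_v$ and $F_{v'}$ are combinations of only $\delta$ stored slices and cost $O(d^2\delta)$. The rest of Step 3 consists of matrix products with one dimension equal to $\delta$. In Step 4, a basis of $L'$ is obtained from (10) by elimination on a matrix with $\delta$ rows, and there are at most $\delta$ insertions. Each step is within the required bound. ∎

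## 4 Computing a Solution

We now prove Theorem 1. Fix an admissible BTD (1). A vector in mode $n$ is called pure if it lies in some $U_r^{(n)}$.

### 4.1 Pure Bases in All Modes

**Compression.** Scan each mode. Normalize the selected fibers to a basis $E^{(n)}$ that contains an identity matrix in some set of rows. Let $\mathcal T^\circ$ be the subtensor on these rows. Then

$$\mathcal T=\mathcal T^\circ\times_1E^{(1)}\cdots\times_NE^{(N)},$$

and multiplication by the $E^{(n)}$ matches the admissible BTDs of $\mathcal T^\circ$ with those of $\mathcal T$. We may therefore assume full multilinear rank, so that $\mathbb F^{I_n}=\bigoplus_rU_r^{(n)}$. If some $I_n=1$, there is only one term. Assume from now on that all $I_n\ge2$.

**Symmetric Embedding.** Put $d=I_1+I_2+I_3$ and

$$V^*=\mathbb F^{I_1}\oplus\mathbb F^{I_2}\oplus\mathbb F^{I_3},\qquad U_r=U_r^{(1)}\oplus U_r^{(2)}\oplus U_r^{(3)}.$$

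Embed an $I_1\times I_2\times I_3$ tensor in $(V^*)^{\otimes3}$ and sum its six transposes. They occupy disjoint blocks. The result is a symmetric form whose support is the direct sum of the column spaces of the three unfoldings.

Every tensor obtained from $\mathcal T$ by contracting modes $4,\dots,N$ with vectors lies in $\sum_rU_r^{(1)}\otimes U_r^{(2)}\otimes U_r^{(3)}$. Its embedding therefore satisfies (2), always with the same $U_r$. For $N=3$, Theorems 2 and 3 already give a pure basis of $V^*$.

**Remark 2.** The $m\times m\times m^2$ tensor $\sum_{i,j}e_i\otimes e_j\otimes e_{ij}$ shows why Theorem 3 is needed. Here $d=m^2+2m$, but every slice of the embedding has rank at most $4m$. More than $m/4$ slices are required to span the support.

**Higher Orders.** Put $\mathcal T_N=\mathcal T$. For $m=N-1,\dots,3$, obtain $\mathcal T_m$ by contracting the last mode of $\mathcal T_{m+1}$ with a random vector $x_{m+1}$. For $\iota=(i_4,\dots,i_m)$, let $F^{m,\iota}$ be the embedding of $\mathcal T_m(:,:,:,\iota)$, and define

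$$W_m=\sum_\iota\operatorname{supp}F^{m,\iota}.$$

Then $W_3\subset\cdots\subset W_N=V^*$.

**Lemma 4.** *For each $3\le m<N$, except with probability $d/|\Omega|$, every form $F=F^{m+1,\iota}$ satisfies $F(W_m^\perp,W_m^\perp,V)=0$.*

*Proof.* Condition on $\mathcal T_{m+1}$. For $x\in\mathbb F^{I_{m+1}}$, consider the linear map on $V$ given by

$$M_x:\ u\longmapsto\Big(\sum_jx_jF_u^{m+1,(\iota,j)}\Big)_\iota.$$

At $x=x_{m+1}$ it sends $u$ to $(F_u^{m,\iota})_\iota$. Its kernel is then $W_m^\perp$, and its image consists of tuples of matrices with ranges in $W_m$. Apply Lemma 1 to $M_{e_j}$. For every $z\in W_m^\perp$, the range of $F_z^{m+1,(\iota,j)}$ lies in $W_m$, as required. ∎

Theorems 2 and 3 give a pure basis of $W_3$. Suppose that we have one of $W_m$. Scan the first three modes of $\mathcal T_{m+1}$. This selects at most $d$ fibers that span $W_{m+1}$, each lying in the support of a known $F^{m+1,\iota}$. Apply Theorem 3 to these forms in turn. Its hypothesis holds by Lemma 4, since the current annihilator is contained in $W_m^\perp$. The result is a pure basis of $W_{m+1}$, with no further factorization.

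We end with a pure basis of $V^*$. Its projections to $\mathbb F^{I_n}$, $n\le3$, are pure and span that space. Select from them the columns of an invertible matrix $B^{(n)}$.

For $n\ge4$, scan mode $n$ of $\mathcal T$. Each selected fiber is a row of an $I_1\times I_n$ coordinate slice $Q\in\sum_rU_r^{(1)}\otimes U_r^{(n)}$. The rows of $(B^{(1)})^{-1}Q$ are pure, and their span contains the fiber. From all these rows select a pure basis $B^{(n)}$. After the scan, this costs $O(I^4)$ per mode.

### 4.2 The Block Structure

Let

$$\mathcal C=\mathcal T\times_1(B^{(1)})^{-1}\cdots\times_N(B^{(N)})^{-1}.$$

This tensor is used only in the analysis. Define a graph $\Gamma$ with vertices $(n,i)$, $1\le i\le I_n$. For $n\ge2$, join $(1,i)$ to $(n,j)$ if some nonzero entry of $\mathcal C$ has first index $i$ and $n$th index $j$.

**Proposition 1.** *Grouping the columns of the $B^{(n)}$ by the connected components of $\Gamma$ gives an admissible BTD that refines (1). The components can be found in $O(N|\mathcal T|+NI^3)$ operations, except with probability $N^2I/|\Omega|$.*

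*Proof.* All indices of a nonzero entry of $\mathcal C$ lie in one component, so $\mathcal C$ is block diagonal after reordering. By full multilinear rank, every vertex occurs in a nonzero entry. Each component therefore meets every mode, and we obtain an admissible BTD. Since the bases are pure, all indices of a nonzero entry have the same colour. Hence each component has a single colour, which is the refinement claim.

For $n\ge2$, contract $\mathcal T$ with random vectors in all modes except $1$ and $n$. Call the resulting matrix $Q_n$. It costs $O(|\mathcal T|)$, because each contraction at least halves the size. The $(i,j)$ entry of

$$(B^{(1)})^{-1}Q_n(B^{(n)})^{-T}$$

is a polynomial of degree $N-2$ in the random vectors. This polynomial is nonzero exactly when $(1,i)$ and $(n,j)$ are adjacent. Thus no false edge appears. A fixed spanning forest of $\Gamma$ has fewer than $NI$ edges, and each is missed with probability at most $N/|\Omega|$. ∎

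**Algorithm 1** (BBTD from one eigenproblem)

*Input:* $\mathcal T$. *Output:* the block sizes and factor matrices.

1. Compress $\mathcal T$ to full multilinear rank. If some dimension is $1$, return one term.
2. Form $\mathcal T_{N-1},\dots,\mathcal T_3$.
3. Apply Theorems 2 and 3 to the embedding of $\mathcal T_3$.
4. For $m=3,\dots,N-1$, extend the pure basis from $W_m$ to $W_{m+1}$.
5. Extract the pure bases $B^{(1)},\dots,B^{(N)}$.
6. Group their columns by Proposition 1, and undo the compression.

*Proof of Theorem 1.* We have shown that the output refines (1) when no randomized step fails. A refinement of a BTD with the largest $R$ has the same subspaces, and so solves the BBTD problem.

For $N=3$, every line costs $O(I^3)$. For $N\ge4$, line 4 makes at most $3I(N-3)$ calls to Theorem 3, each costing $O(I^3)$. The other work totals $O(N|\mathcal T|+NI^4)$. Only line 3 factors a polynomial. A run that exceeds these bounds has failed and is stopped.

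There are at most $5N$ scans. Adding the failure bounds for the scans, Theorems 2 and 3, Lemma 4 and Proposition 1 gives

$$\frac{5NI+27I^2+9I^2\big(1+3I(N-3)\big)+3I(N-3)+N^2I}{|\Omega|}\le\frac{8N^2I^3}{|\Omega|}.$$

It remains to describe the cores, which we do before undoing the compression. For $n\ge2$, normalize $A_r^{(n)}$ to contain an identity matrix in a set of rows $J_r^{(n)}$. This costs $O(NI^3)$ in all. Let $D_r$ consist of the rows of $(A^{(1)})^{-1}$ that belong to term $r$. Multiplication by $D_r$ in mode 1 annihilates every other term, so

$$\mathcal S_r=\mathcal T(:,J_r^{(2)},\dots,J_r^{(N)})\times_1D_r.\tag{12}$$

Each entry is one inner product of length at most $I$. ∎

**Remark 3.** Writing out all cores by (12) costs $O(I\sum_r|\mathcal S_r|)$. This is also $O(I^N)$ if every $M_r^{(n)}\le I^{(N-2)/(N-1)}$. For larger blocks the cost is at most that of one modal product, and we do not claim a linear bound for this last step.

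## 5 Consequences and Variants

In this section $\mathbb F$ is infinite, so $\Omega$ can be arbitrarily large.

**Existence and Uniqueness.** Take a solution to the BBTD problem and any other admissible BTD. For large $\Omega$, some run of Algorithm 1 refines both, and its output must coincide with the solution. Hence the solution is unique, and the admissible BTDs are exactly those obtained by merging its terms. This recovers the known uniqueness theorem without using $\mathscr N(\mathcal T)$. Over $\mathbb R$, Gaussian random scalars give success with probability one, because every failure above requires a nonzero polynomial to vanish.

**Coupled Modes.** Suppose that $\mathcal T$ is symmetric in modes $n$ and $n'$. Swapping these modes permutes the terms of the unique solution. It leaves their subspaces in a third mode unchanged, so it fixes every term. Thus $U_r^{(n)}=U_r^{(n')}$, and the two factor matrices can be taken equal. In particular, the block subspaces of an exact fourth order cumulant in dimension $I$ are found with $O(I^4)$ operations and one factorization.

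**Optimality.** Let $\mathcal T$ be the diagonal $I\times\cdots\times I$ tensor with unit diagonal. Its solution has $I$ terms, given by the coordinate axes. These subspaces cease to give a BTD if any one off-diagonal entry is changed to $1$. An algorithm that succeeds with probability at least $2/3$ on every input must therefore read each such entry of $\mathcal T$ with probability at least $1/3$. Its expected number of reads is at least $(I^N-I)/3$. For fixed $N$, this matches Theorem 1 up to a constant factor.

## 6 Concluding Remarks

Under the low rank assumption of Cai and Li, the block sizes and factor matrices of the BBTD can be found, with high probability, from one eigenproblem of order at most $3I$. For cubical tensors of fixed order, the remaining work is linear in the number of entries, whatever the cores are.

The analysis counts exact field operations. It gives no bound on bit growth, and the algorithm makes rank decisions that noise can alter. We report no numerical experiments. It remains open whether the same operation count can be reached for the approximate BBTD, and whether large cores can be written out in linear time.
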